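# How Far Can a Budget Curriculum Go? A Two-Thirds Law on Trees with Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget curriculum trains an agent for a strict cost limit by repeatedly issuing the tightest budget that a fixed fraction of its rollouts already meets. Its existing guarantee concerns a binary tree whose leaves are sorted by cost. We determine how far it gets on a tree of depth $H$ with independent random edge costs, where no such order exists. The student is a tabular maximum-likelihood learner that receives one bit per rollout. With $K$ rollouts per stage, for $K$ ranging from polynomial to stretched-exponential in $H$, the tightest budget the curriculum reaches exceeds the optimal cost by $\Theta(H/(\log K)^{2/3})$. Polynomially many rollouts therefore suffice for asymptotically optimal budgets, for which direct training needs $2^{(1-o(1))H}$. Below the threshold the failure is permanent: the policy eventually gives probability zero to every feasible trajectory.

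## 1 Introduction

An agent that is rewarded only for finishing within a strict budget may never see a reward. Tzannetos, Kamalaruban and Singla [1] address this with a teacher that relaxes the budget just enough for a fraction $\beta$ of the current rollouts to succeed. They use it to shorten the reasoning of language models. They also show that, on a binary tree of depth $H$, it lowers the number of rollouts from order $2^H$ to $\mathcal O(H^3)$.

That theorem assumes that leaf costs increase from left to right, so that each new budget reveals one more correct action. A remark in [1] suggests that any tree can be put in this form. However, exchanging children cannot sort even a depth-two tree whose pairs of sibling leaves cost $\{1,4\}$ and $\{2,3\}$. If the edge costs are i.i.d. with a density, each bottom subtree of depth two is unsortable with positive probability. The whole tree is then sortable with probability $\exp(-\Omega(2^H))$.

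Without sorting, the branch that is best under a loose budget need not contain any trajectory that meets a tight one. This leads to our question: *On a typical tree, what is the tightest budget that the curriculum can reach?*

We answer it up to a constant factor in the excess over the optimal cost. With $K$ rollouts per stage, we prove the following.

1. The curriculum reaches every budget that exceeds the optimum by $CH/(\log K)^{2/3}$, within $\mathcal O(H^{3/2}/\log K)$ stages. Its exponential advantage over direct training thus holds without sorted leaves or a planted solution.
2. It never reaches a budget within $cH/(\log K)^{2/3}$ of the optimum, however many stages it runs.
3. Both statements hold for every fixed $\beta\in(0,1)$ and every edge-cost law with a bounded density on $[0,1]$. Teacher and student both work from finite samples.

### 1.1 Related Work

**Theory of Curricula.** The closest result is Theorem 1 of [1], which uses sorted leaves, exact values and a prescribed sequence of thresholds. Bu et al. [2] prove exponential gains on reasoning trees when intermediate tasks expose parts of a target chain. Other recent analyses study adaptive prompt selection [3] and implicit curricula over difficulty levels [4]. In our setting the tree has no designated solution, and the reachable cost is itself the unknown.

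**Quantile-Based Optimization.** Refitting a distribution to the best fraction of its samples is the cross-entropy method [5], whose asymptotic convergence is studied in [6]. Quantile thresholds have also been used to train language models under rare constraints [7]. We know of no earlier matching bounds for such a method on a tree with random costs.

**Search in Random Trees.** Finding cheap paths from observed edge costs goes back to Karp and Pearl [8]. We borrow two ideas from Pemantle [9]: the subtree of a newly visited node is fresh, and a change of measure prices the confinement of a path. We also use the survival estimate of Gantert, Hu and Shi [10]. Bérard and Gouéré [11] show that beam search of width $W$ loses order $(\log W)^{-2}$ per level as $H\to\infty$. Our Lemma 5 resembles their bound on the diameter of the beam. The curriculum sees only total costs, and it has a different exponent.

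**Fitness Waves.** Our proof treats the policy as a population whose growth rate is linear in fitness. Such populations form travelling waves [12], with a front layer of cube-root width governed by the Airy function [13, 14]. This picture suggested the scale $(\log K)^{1/3}$ used below. The proof uses no result from that literature.

## 2 Formal Setup

**Random-cost tree.** The agent walks from the root to a leaf of a binary tree of depth $H$. Edge costs are drawn once, independently, from a law on $[0,1]$ with a bounded density, mean $\bar c$ and variance $\sigma^2$. The cost of a rollout is the undiscounted sum of its edge costs. Under budget $\alpha$, a rollout earns reward $1$ if its cost is at most $\alpha$, and $0$ otherwise. We write $V^\pi(\alpha)$ for the expected reward of policy $\pi$, and $\alpha^*$ for the deployment budget.

**Optimal cost.** The *saving* of an edge is $\xi=\bar c-\text{cost}$. Let $b=\operatorname{ess\,sup}\xi$ and $\Lambda(\theta)=\ln\mathbb E e^{\theta\xi}$. Since $\xi$ has no atom at $b$, a unique $\theta>0$ solves $\theta\Lambda'(\theta)-\Lambda(\theta)=\ln2$. Put $g=\Lambda'(\theta)\in(0,b)$, so that

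$$2\,\mathbb E\,e^{\theta(\xi-g)}=1. \tag{1}$$

With high probability, the cheapest leaf costs $m_H+\mathcal O(\log H)$, where $m_H=(\bar c-g)H$ [15].

**Training process.** The teacher is Algorithm 2 of [1] with a constant threshold $\beta$. The framework of [1] leaves the student's update open, and its proof estimates action probabilities from sufficiently many rollouts. We use an explicit student of this kind. It fits the rewarded rollouts by maximum likelihood, but keeps its initial policy at a node until that node has received enough data, as in baseline bootstrapping [16]. An integer $W$ sets the data threshold, and $K=H^{12}W$.

> **Algorithm 1: Budget Curriculum with a Tabular Student**
>
> Start with the uniform policy $\pi_0$ and the empty set $U_0$ of *unlocked* nodes. For $t=0,1,\dots$:
>
> 1. **Teacher:** draw $K$ rollouts from $\pi_t$. Let $\alpha_t$ be the larger of $\alpha^*$ and their $\lceil\beta K\rceil$-th smallest cost.
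> 2. **Student:** draw $K$ new rollouts and keep those rewarded under $\alpha_t$. Let $\hat\nu_t(v)$ be the fraction of kept rollouts through node $v$. If none is kept, skip the update.
> 3. **Student:** form $U_{t+1}$ by adding to $U_t$ every internal node with $\hat\nu_t(v)\ge1/W$.
> 4. **Student:** at each $v\in U_{t+1}$ with $\hat\nu_t(v)>0$, set $\pi_{t+1}(v'\mid v)=\hat\nu_t(v')/\hat\nu_t(v)$ for both children $v'$. Leave the policy unchanged elsewhere.

## 3 The Reach of the Curriculum

Section 3.1 describes the mechanism informally. Section 3.2 states the theorem.

### 3.1 The Curriculum as a Selection Process

Consider a locked node whose parent is unlocked. Its *lead* is the amount by which its accumulated saving exceeds what it needs to succeed with probability about $\beta$. The rest of the rollout adds noise of order $\sqrt H$, so a lead $y$ changes the success probability by order $y/\sqrt H$.

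The node's probability therefore grows at a rate proportional to its lead. When that probability reaches $1/W$, the node is unlocked and each child inherits about half. Thus each path is unlocked at a speed proportional to its lead, while the teacher reduces all leads by tightening the budget.

### 3.2 Theoretical Analysis

**Theorem 1.** *Fix the edge-cost law and $\beta\in(0,1)$. There are positive constants $p,c_-,C_+$ with the following property. Suppose $H^p\le W\le2^{H^{1/20}}$, and put $L=\log_2W$ and $T=C_+H^{3/2}/L$. Each statement below holds with probability $1-o(1)$ over the tree and the rollouts as $H\to\infty$.*

*(a) If $\alpha^*\ge m_H+C_+H/L^{2/3}$, then $\alpha_t=\alpha^*$ at some stage $t\le T$. At the first such stage, $V^{\pi_t}(\alpha^*)\ge\beta-o(1)$.*

*(b) If $\alpha^*\le m_H+c_-H/L^{2/3}$, then $\alpha_t>\alpha^*$ for all $t$, and $V^{\pi_t}(\alpha^*)=0$ for all $t\ge T$.*

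*(c) If $\alpha^*=m_H+o(H)$, the target strategy $\alpha_t\equiv\alpha^*$ receives no reward during its first $2^{(1-o(1))H}$ rollouts.*

Note that $L=\Theta(\log K)$. With $W=\lceil H^p\rceil$, part (a) reaches a budget of $(1+o(1))$ times the optimum using polynomially many rollouts. Taking $\beta$ close to $1$ makes the value at that budget as close to $1$ as desired.

*Proof sketch.* We first show that the largest lead stays of order $L$. A much larger lead would give one subtree probability above one. A much smaller lead would crowd so many nodes near the record that one of them would have an exceptionally cheap continuation and overtake it.

Below every visited node there is a path that saves $g-\varepsilon$ per level, after an initial loss of $\mathcal O(\varepsilon^{-1/2})$. On this path a larger lead causes faster descent, which enlarges the lead further. Since leads are bounded, no node can lie more than $\mathcal O(\varepsilon^{-1/2})$ above the critical trajectory of this feedback. It follows that the loss per level is $\mathcal O(\varepsilon+\varepsilon^{-1/2}/L)$, and we take $\varepsilon=L^{-2/3}$.

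The same calculation shows that every surviving path stays within $\mathcal O(L^{1/3})$ of the critical trajectory on average. Paths confined in this way lose order $L^{-2/3}$ per level, which gives (b). The appendices contain the full proof.

## 4 Concluding Discussions

On random trees the budget curriculum is asymptotically optimal, and its excess cost is $\Theta(H/(\log K)^{2/3})$. The number of rollouts per stage sets this limit. Additional stages cannot improve its order, and neither can another constant $\beta$.

The result has three limitations. First, it concerns the student of Algorithm 1 with undiscounted costs, and does not cover the REINFORCE learners used in the experiments of [1]. Second, it is asymptotic, with large polynomial exponents that we have not optimized. Third, we do not determine the leading constant. It also remains open whether a different budget teacher can improve the exponent for the same student.

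## A Table of Contents

- Appendix B establishes typical properties of the tree and the samples.
- Appendix C relates the speed of a path to its lead.
- Appendix D shows that the largest lead is $\Theta(L)$.
- Appendix E proves Theorem 1.

## B Notation and Typical Events

**Conventions.** Until the end of Appendix E we study the run with $\alpha^*=0$, in which $\alpha_t$ is always the empirical quantile. Constants $c,C$ may change from line to line. They, and the constants in $\mathcal O(\cdot)$, depend only on the cost law and $\beta$. We take $H$ large and $p\ge16$, and set

$$w=L^{1/3},\qquad \varepsilon=L^{-2/3},\qquad \delta=H^{-5},\qquad \zeta=H^{-1/4}.$$

Thus $\varepsilon L=w\to\infty$ and $L\le H^{1/20}$. Let $S_n$ be a sum of $n$ independent savings. By (1),

$$2^n\,\mathbb P[S_n\ge gn+x]\le e^{-\theta x}\qquad\text{for all real }x. \tag{2}$$

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Besides standard concentration inequalities and the Berry–Esseen theorem, we use two cited facts.

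- *Local limit theorem for bounded densities.* The density of $S_n/(\sigma\sqrt n)$ converges uniformly to $\varphi$.
- *Survival estimate* [10, Theorem 1.2]. On the infinite binary tree, let $\rho(x)$ be the probability that some ray saves at least $(g-x)n$ in its first $n$ steps for every $n$. Then $\ln\rho(x)\sim-\pi\sqrt{\theta\Lambda''(\theta)/(2x)}$ as $x\downarrow0$.

**Positions.** Let $|v|$ be the depth of $v$, and $S(v)$ the total saving on the path to $v$. With $z=\Phi^{-1}(1-\beta)$, define

$$X(v)=S(v)+z\sigma\big(\sqrt{H-|v|}-\sqrt H\big),\qquad a_t=\bar cH-\alpha_t-z\sigma\sqrt H,$$

$$\lambda(h)=\frac{\varphi(z)}{\beta\sigma\ln2\,\sqrt{H-h}}.$$

A rollout is rewarded at stage $t$ exactly when its leaf has position $X\ge a_t$. Let $F_v(a)$ be the fraction of leaves below $v$ with $X\ge a$.

Call $v$ *high* if $H-|v|\ge H^{0.9}$. Along an edge between high nodes, the increment of $X$ is $\xi+\mathcal O(H^{-0.45})$, so it has absolute value at most $1$. Everywhere, $X-S=\mathcal O(\sqrt H)$.

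For suitable constants, call a high node $v$ *regular* if the following hold.

- **(R1)** If $|a-X(v)|\le H^{1/5}$, then $\big|\log_2(F_v(a)/\beta)-\lambda(|v|)(X(v)-a)\big|\le\lambda(|v|)w$.
- **(R2)** For the same $a$, we have $F_v(a-H^{-2})-F_v(a)\ge cH^{-5/2}$.
- **(R3)** Some path from $v$ to a leaf, its *good path*, has $S(u)-S(v)\ge(g-\varepsilon/2)(|u|-|v|)-Cw$ at all its nodes $u$.
- **(R4)** Every descendant $u$ has $S(u)-S(v)\le g(|u|-|v|)+CL$.
- **(R5)** $F_v(X(v)+H^{3/4})\le W^{-3}$.

These properties depend only on the edges below $v$. For high $u$, (R3) also holds with $X$ in place of $S$ and slope $g-\varepsilon$.

**Lemma 1.** *A fixed high node is regular with probability at least $1-W^{-3}$.*

*Proof.* Let $n=H-|v|$ and $\ell=\lfloor H^{1/10}\rfloor$. Condition on $D_u=S(u)-S(v)$ for the $2^\ell$ descendants $u$ at distance $\ell$. Then $F_v$ is an average of $2^\ell$ independent monotone functions with values in $[0,1]$. Its mean is the continuous function

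$$\bar F(a)=2^{-\ell}\sum_u\mathbb P\big[S_{n-\ell}\ge z\sigma\sqrt n+a-X(v)-D_u\big].$$

Apply Hoeffding's inequality at $H^4$ evenly spaced quantiles of $\bar F$. By monotonicity, $\sup|F_v-\bar F|\le2H^{-4}$ except with probability $o(W^{-3})$. The local limit theorem now gives (R2).

For $|a-X(v)|\le H^{1/5}$, Berry–Esseen and a Taylor expansion give

$$F_v(a)=\beta+\frac{\varphi(z)}{\sigma\sqrt n}\big(X(v)-a+\bar D+\mathcal O(1)\big),\qquad \bar D=2^{-\ell}\sum_uD_u.$$

In $\bar D$, each of the $2^j$ edges at level $j$ below $v$ has weight $2^{-j}$. The first $\lfloor w/4\rfloor$ levels contribute at most $w/4$ in absolute value. By Hoeffding's inequality, the rest contribute at most $1$, except with probability $2\exp(-2^{\lfloor w/4\rfloor})=o(W^{-3})$. Taking logarithms gives (R1).

The survival estimate gives $\rho(\varepsilon/2)\ge2^{-Cw}$. So, except with probability $\exp(-2^w)=o(W^{-3})$, some descendant at distance $\lceil(C+1)w\rceil$ starts a path that stays above slope $g-\varepsilon/2$. This proves (R3).

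Property (R4) follows from (2) and a union bound over depths. Finally, $\mathbb EF_v(X(v)+H^{3/4})\le e^{-c\sqrt H}$, so Markov's inequality gives (R5). ∎

**Visited nodes.** Call a node *visited* if it lies on a rollout of one of the first $H^2$ stages. Generate rollouts one at a time, revealing the edge costs of each after drawing its path. The law of the next path depends only on revealed information. Hence, when a path first passes through $v$, the costs below $v$ are conditionally still i.i.d. with their original law. If $f(v)\ge0$ depends only on those costs, then

$$\mathbb E\sum_{v\text{ visited}}f(v)\le WH^{16}\max_v\mathbb Ef(v). \tag{3}$$

**The frontier.** For $t\ge1$, the *frontier* $\Gamma_t$ consists of the nodes outside $U_t$ whose parent is in $U_t$. The *mass* $\mu_t(v)$ is the probability that $\pi_t$ passes through $v$. Let $V_t=V^{\pi_t}(\alpha_t)$, and let $\nu_t(v)$ be the probability of passing through $v$ conditional on reward. The policy is uniform at and below every locked node, so

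$$\nu_t(u)=\frac{\mu_t(u)F_u(a_t)}{V_t}\quad(u\notin U_t),\qquad \mu_{t+1}(u)=\hat\nu_t(u)\quad(u\in U_{t+1}\cup\Gamma_{t+1}). \tag{4}$$

In particular, an internal node in $\Gamma_t$ has mass below $1/W$.

**Lemma 2.** *With probability $1-o(1)$, the following hold, with (E2)–(E5) holding at every stage $t<H^2$.*

- **(E1)** *A high node is regular if it is visited, is a child of a visited node, or has depth at most $L+2$.*
- **(E2)** *$\beta-\delta\le V_t\le\beta+\delta+\max_{\text{leaves }v}\mu_t(v)$.*
- **(E3)** *Some rollout is kept, and $|\hat\nu_t(v)-\nu_t(v)|\le\delta\max\{\nu_t(v),1/W\}$ for all $v$.*
- **(E4)** *A node with $\mu_t(v)\le2/W$ lies on at most $H^{13}$ rollouts of stage $t$.*
- **(E5)** *No rollout through a regular $u\in\Gamma_t$ ends at a position of at least $X(u)+H^{3/4}$.*

*Proof.* (E1) follows from Lemma 1, (3) and a union bound. For the rest, condition on the tree and the earlier stages. Leaf costs are almost surely distinct, so the Dvoretzky–Kiefer–Wolfowitz inequality gives (E2). Then at least $\beta K/2$ rollouts are kept, except with probability $e^{-cK}$.

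Since $\delta^2K/W=H^2$, Chernoff bounds give (E3) and (E4) at each node with failure probability $\mathcal O(e^{-cH^2})$. We sum this over nodes and stages. By (R5), event (E5) fails with probability at most $2KH^2W^{-3}$. ∎

We assume these events from now on.

## C Dynamics of the Frontier

Define the *lead* of a node, the *record*, and the record's lead by

$$y_t(u)=X(u)-a_t,\qquad M_t=\max_{v\in U_t\cup\Gamma_t}X(v),\qquad Y_t=M_t-a_t.$$

The record is nondecreasing.

**Stage zero.** By (E2) and (R1) at the root, $|a_0|\le2w$. By (R1) and (E3), $\hat\nu_0(v)=2^{-|v|}(1+\mathcal O(\zeta))$ for $|v|\le L+2$. Using also the good path of the root, we obtain

$$L-1<|u|\le L+2\ \text{ and }\ \mu_1(u)\ge\frac{1-\mathcal O(\zeta)}{2W}\quad(u\in\Gamma_1),\qquad M_1\ge gL-Cw. \tag{5}$$

**A stopping time.** Let $A\ge1$ be a constant, to be fixed in Appendix E. None of the constants obtained before that point depends on $A$. Let $\tau$ be the first stage $t\ge1$ at which one of the following occurs.

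- **(T1)** $M_t\ge(g-4A\varepsilon)H$.
- **(T2)** Some $v\in U_t\cup\Gamma_t$ has $X(v)<g|v|-A\varepsilon H$.
- **(T3)** $Y_t>H^{1/10}$.
- **(T4)** $t=H^2-1$.

We will show that only (T1) occurs at $\tau$.

Let $1\le t<\tau$ and $v\in U_t\cup\Gamma_t$. Then $g|v|\le M_t+A\varepsilon H<gH-3A\varepsilon H$, so $v$ and its children are high. Also $X(v)\le g|v|+\mathcal O(\sqrt H)$, by (R4) at the root. Put $\lambda_t=\lambda(M_t/g)$, which is nondecreasing in $t$. Since $gH-M_t>4A\varepsilon H$, these bounds give

$$\lambda_t/2\le\lambda(|v|)\le2\lambda_t\qquad\text{whenever }X(v)\ge M_t-H^{1/4}. \tag{6}$$

All these rates lie between $cH^{-1/2}$ and $CH^{-0.45}$.

**One stage.** Let $1\le t<\tau$ and $u\in\Gamma_t$. Every leaf has mass at most $2^{-H^{0.9}}$, so $|V_t-\beta|\le2\delta$. By (4), (R1), (E3) and the monotonicity of $F_u$,

$$\mu_{t+1}(u)\le\max\Big\{\mu_t(u),\frac1{4W}\Big\}\,2^{\lambda(|u|)(y_t(u)+2w)_+}, \tag{7}$$

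$$\mu_{t+1}(u)\ge\mu_t(u)\,2^{\lambda(|u|)(y_t(u)-2w)}\qquad\text{if }y_t(u)\ge2w\text{ and }\mu_t(u)\ge\frac1{4W}. \tag{8}$$

Suppose $u$ is unlocked at stage $t$. Then (7) gives $y_t(u)>-2w$ and $\hat\nu_t(u)=(1+\mathcal O(\zeta))/W$. By (R1) and (E3), each child receives mass $(1+\mathcal O(\zeta))/(2W)$. Both children therefore lie on kept rollouts and remain locked.

So the frontier advances by at most one level per stage along any path, and $M_{t+1}\le M_t+1$. At most $W$ frontier nodes are unlocked per stage, so $|\Gamma_{t+1}|\le(t+4)W$.

**Lemma 3.** *For $0\le s\le t\le\tau$, we have $a_t\ge a_s-1$.*

*Proof.* It suffices to show that $a_{t+1}\ge a_t-H^{-2}$ for $0\le t<\tau$. Summing over $u\in\Gamma_{t+1}$ and using (4), (E3) and Jensen's inequality,

$$\sum_u\mu_{t+1}(u)F_u(a_t)\ge\frac1{V_t}\sum_u\mu_t(u)F_u(a_t)^2-\mathcal O(H^{-3})\ge\beta-\mathcal O(H^{-3}).$$

Every such $u$ has $y_t(u)\le H^{1/10}+1$, so $F_u(a_t)\le\beta+\mathcal O(H^{-0.35})$. Those with $y_t(u)<-H^{1/5}$ have $F_u(a_t)\le\beta-cH^{-0.3}$, so their total mass is $o(1)$. Applying (R2) to the others gives

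$$\sum_u\mu_{t+1}(u)F_u(a_t-H^{-2})\ge\beta+cH^{-5/2}>V_{t+1}=\sum_u\mu_{t+1}(u)F_u(a_{t+1}).$$

The claim follows because each $F_u$ is nonincreasing. ∎

In particular, $Y_1\le2L$ and $\tau>1$.

**Lemma 4.** *For a node $u$, let $J$ be the set of stages $t\in[1,\tau)$ with $u\in\Gamma_t$.*

*(i) $\sum_{t\in J}\lambda(|u|)(y_t(u)-3w)_+\le1$.*

*(ii) If $t\in J$ and $y_t(u)\ge3w$, then $\mu_t(u)\ge1/(3W)$.*

*(iii) If $u\in U_\tau\setminus(U_1\cup\Gamma_1)$, then $y_t(u)\ge-3w$ on $J$, and $\sum_{t\in J}\lambda(|u|)(y_t(u)+3w)\ge1$.*

*Proof.* A node enters the frontier with mass at least $(1-\mathcal O(\zeta))/(2W)$. If its lead is at least $2w+1$ at some stage, then by Lemma 3 it was at least $2w$ at all earlier stages. By induction, (8) applies at each of these stages in $J$. This proves (ii).

The mass after any stage in $J$ is at most $(1+\mathcal O(\zeta))/W$. Hence $\sum_J\lambda(|u|)(y_t(u)-2w-1)_+\le1+\mathcal O(\zeta)$. Leads are at most $H^{1/10}$, so replacing $2w+1$ by $3w$ absorbs the error. This proves (i).

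In (iii), the lead exceeds $-2w$ when $u$ is unlocked, and Lemma 3 gives the first claim. The mass rises from $(1+\mathcal O(\zeta))/(2W)$ to at least $1/W$. Iterating (7) gives $\sum_J\lambda(|u|)(y_t(u)+2w)_+\ge1-\mathcal O(\zeta)$, and the error is absorbed as before. ∎

**Speed of a path.** Fix a root-to-leaf path. Let $h_i$ and $x_i$ be the depth and position of its unique node in $\Gamma_i$. Summing Lemma 4 along the path gives, for $1\le s\le t\le\tau$,

$$\sum_{i=s}^{t-1}\lambda(h_i)(x_i-a_i-3w)_+-1\ \le\ h_t-h_s\ \le\ \sum_{i=s}^{t-1}\lambda(h_i)(x_i-a_i+3w)_++1. \tag{9}$$

If all these depths are within $H^{0.4}$ of some $h$, then $\lambda(h_i)/\lambda(h)=1+\mathcal O(H^{-1/2})$. In that case (9) also holds with $\lambda(h)$ in place of $\lambda(h_i)$ and $4w$ in place of $3w$. We call this the *local form* of (9).

## D The Largest Lead

**Lemma 5.** *There is a constant $C_1$ with $Y_t\le C_1L$ for $1\le t\le\tau$.*

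*Proof.* By (5), Lemma 3 and $M_\tau\le M_{\tau-1}+1$, it suffices to bound $y_t(u)$ for $u\in\Gamma_t$ and $t<\tau$. Put $k=\lceil2L\rceil$ and suppose $y_t(u)\ge100k$. Then $|u|\ge99k$, so the ancestor $v$ lying $k$ levels above $u$ belongs to $\Gamma_s$ for some $1\le s<t$.

Let $\lambda=\lambda(|v|)$, and let $y_i=x_i-a_i$ along a path through $u$. By Lemma 3, $y_i\ge98k$ on $[s,t]$. The local form of (9) gives

$$0.9k\le\lambda\sum_{i=s}^{t-1}y_i\le1.1k.$$

Take any path through $v$. While it has advanced at most $2k$ levels, its lead is within $3k$ of $y_i$. By (9), it has then advanced at most $1.2k$ levels at the next stage. By induction this holds throughout $[s,t]$.

Lemma 4(ii) and (8) therefore apply to every frontier node in the subtree of $v$. They give $\mu_{i+1}(v)\ge2^{0.9\lambda y_i}\mu_i(v)$. Hence $\mu_t(v)\ge2^{0.8k}/(3W)>1$, a contradiction. ∎

**Lemma 6.** *There is a constant $C_2$ such that, if $1\le s\le t\le\tau$ and $Y_i\ge w^2$ on $[s,t)$, then*

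$$\sum_{i=s}^{t-1}\lambda_iY_i\le C_2(M_t-M_s+w).$$

*Proof.* Split $[s,t)$ into at most $(M_t-M_s)/w+1$ intervals, on each of which the record rises by at most $w$. In one such interval, follow the good path of a node that holds the record at its start.

By (R3), this path has $x_i\ge M_i-Cw$. It advances at most $Cw$ levels, since $x_i\le M_i$. Thus $x_i-a_i-3w\ge Y_i/2$, and (6) and (9) bound the sum of $\lambda_iY_i$ over the interval by $Cw$. ∎

**Lemma 7.** *There are constants $c_1>0$ and $p$ such that, with probability $1-o(1)$, we have $Y_t\ge c_1L$ for all $1\le t<\tau$.*

*Proof.* Put $D=c_1L$, and suppose $t\in[1,\tau)$ is the first stage with $Y_t<D$. We obtain a contradiction outside three events of probability $o(1)$, none of which depends on $t$. Constants are chosen in the order $C_3,C_4,\eta,c_1,p$.

*Step 1: many nodes are near the record.* By (R1), (6) and monotonicity, every $u\in\Gamma_t$ has $F_u(a_t)\le\beta+C\lambda_tD$. For a constant $Q\ge1$, a node with $y_t(u)<-QD$ has

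$$F_u(a_t)\le\beta-cQ\lambda_tD.$$

When $y_t(u)\ge-H^{1/5}$, this follows from (R1) and (6). Otherwise $F_u(a_t)\le\beta-cH^{-0.3}$, while $\lambda_tD=\mathcal O(H^{-0.4})$.

Since $\sum_u\mu_t(u)F_u(a_t)\ge\beta-\delta$, these nodes have total mass at most $1/2$ when $Q$ is large. Put $C_3=Q+1$. Each frontier node has mass below $1/W$, so at least $W/2$ nodes of $\Gamma_t$ have $X\ge M_t-C_3D$. Call them *bulk* nodes.

*Step 2: an earlier stage.* Put $j=\lceil8C_3D/(b-g)\rceil$. Let $s\ge1$ be the first stage with $M_s\ge M_t-C_3D-j-1$. Since $Y_i\ge D$ on $[s,t)$, Lemma 6 gives $\sum_{i=s}^{t-1}\lambda_iY_i\le CD$. By (6) and (9), there is a constant $C_4$ such that:

- $\sum_{i=s}^{t-1}\lambda_i\le C_4$;
- every path advances at most $k=\lceil C_4D\rceil$ levels between $s$ and $t$.

If $s=1$, then by (5) every bulk node has depth at most $L+2+k$ and saving at least $gL-2C_3D$. By (2), the expected number of such nodes in the tree is at most $e^{CD}$, which is at most $W^{1/2}$ for small $c_1$. We exclude the event that there are $W/2$ or more of them.

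Thus $s>1$, and $M_s\le M_{s-1}+1<M_t-C_3D-j$. Every bulk node therefore lies at least $j$ levels below its ancestor in $\Gamma_s$.

*Step 3: many bulk nodes have ordinary recent savings.* Call a node *steep* if its last $j$ edges save more than $j(b+g)/2$. By (2) and (3), the expected number of steep nodes whose ancestor $j$ levels up is visited is at most

$$WH^{16}e^{-4\theta C_3D}.$$

This is $o(W)$ when $p$ is large given $c_1$. We exclude the event that the number exceeds $W/4$.

At least $W/4$ bulk nodes are then not steep. They have at least $W2^{-k}/4$ distinct ancestors in $\Gamma_s$. Partition $\Gamma_s$ into at most $3H^2$ classes according to depth and $\lfloor X\rfloor$. For small $c_1$, some class has at least $W^{1/2}$ members and contains an ancestor $u$ of a non-steep bulk node.

*Step 4: every large class contains an exceptional node.* Let $\ell_0=\lceil16\log_2H\rceil$. A downward path of length $\ell_0+k$ is *fast* if each of its last $k$ edges saves at least $b-\eta$.

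Fix a stage and a class, and condition on everything revealed before that stage. Consider the high members that lie on at least one and at most $H^{15}$ earlier rollouts. This set is determined by the revealed information. Each member has a descendant at distance $\ell_0$ that no rollout has reached. The leftmost $k$ edges below that descendant complete a fast path with probability $\mathbb P[\xi\ge b-\eta]^k$, independently for different members. This probability is at least $W^{-1/4}$ when $c_1$ is small given $\eta$.

If there are at least $W^{1/2}$ such members, the chance that none starts a fast path is at most $\exp(-W^{1/4})$. We exclude this event for all classes and all stages below $H^2$.

By (5) and (E4), every node of $\Gamma_s$ satisfies the stated bounds on earlier rollouts. So the class of $u$ contains a node $u'$ that starts a fast path.

*Step 5: the fast path overtakes the record.* Compare the path from $u$ to its non-steep bulk descendant with the fast path from $u'$. Let $n_i,n_i'\le k$ be the numbers of levels they have advanced since stage $s$, and $x_i,x_i'$ their positions. With $E=\eta k+2\ell_0+3$,

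$$x_i-x_i'\le b(n_i-n_i')+E\qquad(s\le i\le t).$$

Put $\lambda=\lambda(|u|)$ and $f_i=(n_i-n_i')_++E+8w$. By (6), $\lambda\le2\lambda_s$, so $\lambda(t-s)\le2C_4$. Subtracting the local forms of (9) for the two paths gives

$$f_i\le2+E+8w+\lambda\sum_{l=s}^{i-1}f_l.$$

By Grönwall's inequality, $f_t\le(2+E+8w)e^{2C_4}$. This is at most $2C_3D$ when $\eta$ is small and $p$ is large given $c_1$.

At stage $t$, non-steepness improves the bound on $x_t-x_t'$ by $j(b-g)/2\ge4C_3D$. Hence

$$x_t'\ge x_t+4C_3D-f_t\ge M_t+C_3D,$$

which contradicts the definition of $M_t$. ∎

We assume the conclusion of Lemma 7 from now on.

## E Proof of Theorem 1

Both bounds come from the following lemma. Put $B=\lfloor H^{0.4}\rfloor$, and note that $L=o(\varepsilon B)$.

**Lemma 8.** *Let $v_0,\dots,v_B$ be a downward path in $U_\tau$ with $|v_0|>L+2$. Then:*

*(i) $S(v_B)-S(v_0)\ge(g-C\varepsilon)B$.*

*(ii) For every integer $1\le r\le L$, we have $\sum_{n=0}^{B-r}\big(S(v_{n+r})-S(v_n)-gr\big)_+\le CwB$, with $C$ independent of $r$.*

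*Proof.* Within this path, increments of $S$ and $X$ differ by $o(1)$, so we work with $X$. Let $s$ and $t$ be the stages at which $v_0$ and $v_B$ enter the frontier. Then $1\le s<t<\tau$. Use the notation $h_i,x_i$ of (9), and put $\lambda=\lambda(|v_0|)$ and $g'=g-\varepsilon$.

*Duration.* Lemmas 4(iii) and 5 give $x_i\ge a_i-3w\ge M_i-2C_1L$ on $[s,t]$. Hence $\lambda\le2\lambda_i$ and $M_t-M_s\le B+2C_1L$. Lemmas 6 and 7 give $\lambda(t-s)\le CB/L$, that is,

$$w\lambda(t-s)\le C\varepsilon B. \tag{10}$$

*The critical trajectory.* Define $Z_s,\dots,Z_t$ backwards from $Z_t=a_t+C_1L$ by

$$Z_{i+1}=Z_i+g'\lambda(Z_i-a_i).$$

We claim that $d_i:=Z_i+C_5w-x_i\ge0$ on $[s,t]$ for a constant $C_5$.

Fix $i$, and follow the good path of the node that our path occupies at stage $i$. Let $x_j'$ be the position of this good path at stage $j\in[i,t]$. Its rates are at least $\lambda$, since its depths are at least $|v_0|$. By (R3) and the left side of (9),

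$$x_j'\ge x_i-Cw+g'\lambda\sum_{l=i}^{j-1}(x_l'-a_l-3w).$$

Take $C_5=C+3$ with this $C$, and put $\Delta_j=x_j'-3w-Z_j$. Subtracting the recursion for $Z$ gives

$$\Delta_j\ge-d_i+g'\lambda\sum_{l=i}^{j-1}\Delta_l.$$

If $d_i<0$, induction gives $\Delta_t>0$. Then $x_t'>a_t+C_1L$, contradicting Lemma 5. This proves the claim.

*An identity for increments.* For $s\le i\le j\le t$, substitute $Z_l=x_l+d_l-C_5w$ into the recursion and sum. Since $x_l-a_l\ge-3w$, the local form of (9) shows that $\lambda\sum_{l=i}^{j-1}(x_l-a_l)$ is within $1+4w\lambda(j-i)$ of $h_j-h_i$. Therefore

$$x_j-x_i=g'(h_j-h_i)+g'\lambda\sum_{l=i}^{j-1}d_l+d_i-d_j+\mathcal O\big(1+w\lambda(j-i)\big). \tag{11}$$

Take $(i,j)=(s,t)$. All $d_l$ are nonnegative and $d_t=\mathcal O(L)$, so (10) and (11) give (i).

*Short windows.* By (R4), $x_t-x_s\le gB+CL$. Combining this with (10) and (11) gives $\lambda\sum_{l=s}^{t-1}d_l\le C\varepsilon B$. For $n<B$, let $J_n$ be the set of stages that $v_n$ spends on the frontier, and put $e_n=\lambda\sum_{l\in J_n}(d_l+w)$. Then

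$$\sum_{n<B}e_n\le C\varepsilon B. \tag{12}$$

Lemmas 4(iii) and 5 give $\lambda|J_n|\ge c/L$. So some $i\in J_n$ has $d_i\le CLe_n$. Apply (11) from this $i$ to the stage at which $v_{n+r}$ enters the frontier:

$$X(v_{n+r})-X(v_n)-gr\le C\big(1+Le_n+e_n+\dots+e_{n+r-1}\big).$$

By (12), the sum of the right side over $n$ is at most $C(B+(L+r)\varepsilon B)\le CwB$. This proves (ii). ∎

**The run stops by (T1).** Split the path to any node of $U_\tau$ into at most $L+3$ initial levels, blocks of $B$ levels, and a remainder shorter than $B$. Lemma 8(i) gives

$$X(v)\ge g|v|-C_6\varepsilon H\qquad\text{for all }v\in U_\tau\cup\Gamma_\tau,$$

with $C_6$ independent of $A$. Fix $A=C_6+1$, which rules out (T2). Lemma 5 rules out (T3).

Lemmas 6 and 7, with $\lambda_i\ge cH^{-1/2}$, give $\tau\le CH^{3/2}/L$. This rules out (T4). Thus (T1) holds at $\tau$, and Lemma 5 yields

$$\alpha_\tau\le m_H+5A\varepsilon H,\qquad a_{\tau-1}\ge(g-o(1))H. \tag{13}$$

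**Proof of (a).** Couple the run with deployment budget $\alpha^*$ to the run analysed above. They agree until the first stage $t$ at which the empirical quantile is at most $\alpha^*$. For large $C_+$, (13) shows that $t\le\tau\le T$. At that stage the teacher issues $\alpha^*$, and (E2) gives $V^{\pi_t}(\alpha^*)\ge\beta-\delta$.

**Proof of (b).** Put $h=\lfloor H/2\rfloor$ and $r=\lceil Rw^2\rceil$, for a constant $R$ chosen below. For large $H$ we have $r\le L$.

Let $v_0,\dots,v_h$ be the path from the root to a node of $U_\tau$ at depth $h$. Apply Lemma 8(ii) to its consecutive blocks. Only $\mathcal O(Hr/B+B)$ windows of length $r$ fail to lie within a block, and each contributes at most $r$. Hence

$$\sum_{n=0}^{h-r}\big(S(v_{n+r})-S(v_n)-gr\big)_+\le C_7wh, \tag{14}$$

with $C_7$ independent of $R$. Call a window *large* if its term in (14) is at least $10C_7w$. By (14), some residue class of $n$ modulo $r$ has at most $h/(10r)$ large windows. Each class consists of at least $h/r-2$ edge-disjoint windows.

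Let $\tilde{\mathbb P}$ make the savings i.i.d. with density $2e^{\theta(\xi-g)}$ relative to their original law. By (1) this is a probability law, with mean $g$ and positive variance. By the central limit theorem, we can fix $R$ so that, for large $H$, each window is large with $\tilde{\mathbb P}$-probability at least $0.4$. Hoeffding's inequality and a union bound over residue classes give

$$\tilde{\mathbb P}[(14)\text{ holds}]\le r\,e^{-h/(20r)}.$$

Now count all nodes at depth $h$ whose path satisfies (14) and saves at least $gh-h/(40\theta r)$. Changing measure, their expected number is

$$\tilde{\mathbb E}\Big[e^{-\theta(S_h-gh)};\ (14)\text{ holds},\ S_h\ge gh-\tfrac{h}{40\theta r}\Big]\le r\,e^{-h/(40r)}=o(1).$$

So with probability $1-o(1)$, every node of $U_\tau$ at depth $h$ saves at most $gh-c\varepsilon H$. By (R4), every leaf below such a node costs at least $m_H+c_2\varepsilon H$, for a constant $c_2\in(0,1)$.

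It remains to show that $\pi_\tau$ is supported on these leaves. By (4), a leaf with positive mass under $\pi_\tau$ lies below some $u\in\Gamma_{\tau-1}$ that was on a kept rollout of stage $\tau-1$. By (E5) and (13), $X(u)\ge(g-o(1))H$. Property (R4) at the root then gives $|u|>h$, so the ancestor of $u$ at depth $h$ is unlocked, as required.

By (4), a leaf of mass zero never regains mass. Thus, for every $t\ge\tau$, all rollouts of $\pi_t$ cost at least $m_H+c_2\varepsilon H$, and the budget $\alpha_t$ is at least this large too.

For $1\le t<\tau$, Lemma 7 gives $a_t\le M_t<(g-4A\varepsilon)H$. Also $a_0\le2w$. So all the earlier budgets exceed $m_H+c_2\varepsilon H$ as well.

Take $c_-=c_2/2$. If $\alpha^*\le m_H+c_-\varepsilon H$, every empirical quantile exceeds $\alpha^*$. The run with deployment budget $\alpha^*$ then coincides with the analysed run forever, and (b) follows.

**Proof of (c).** Write $\alpha^*=m_H+x$ with $x=o(H)$. Under the target strategy, the policy stays uniform until the first reward. By (2), a uniform rollout is rewarded with probability at most $2^{-H}e^{\theta x}$, averaged over the tree. With probability at least $1-1/H$, there is therefore no reward among the first $\lfloor2^He^{-\theta x}/H\rfloor=2^{(1-o(1))H}$ rollouts. ∎
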